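# SHALLOW OUTER PROJECTIONS AND CONVEX FEASIBILITY: AN EXACT CONVERGENCE CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

We study weighted averages of relaxed projections onto hyperplanes that separate the current iterate from $m$ closed convex sets in Euclidean space. The sets are assumed to have a common point, and the averaged relaxation parameter to stay away from 2. The depth of a cut, relative to the distance from the set, is usually required to exceed a positive constant. Here its guaranteed lower bound may vary arbitrarily and may tend to zero. We give a condition on the weights, the relaxations and these bounds which is necessary and sufficient for convergence to a common point on all such problems. When it fails, the method can be defeated on one fixed polyhedral problem in $\mathbb R^{m+1}$. Explicit series tests follow for several controls.

*CR categories:* F.2.2; G.1.6.

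*Key words:* Outer Projections, Shallow Cuts, Convex Feasibility Problem, Block-iterations, Repetitive Control.

## 1. Introduction.

Let $C_1,\dots,C_m$ be closed convex subsets of $\mathbb R^n$ whose intersection $C$ is nonempty. We are concerned with the *convex feasibility problem*

(CF): Compute a point of $C=\bigcap_{i=1}^m C_i$.

Projection methods attack (CF) through the individual sets. They descend from Kaczmarz [11] and Cimmino [7], and are surveyed in [4]. Often an exact projection costs too much, whereas a hyperplane separating the current point from $C_i$ is cheap. Our aim is to determine how shallow such cuts may be.

We first recall what is known. Flåm and Zowe [9], building on Aharoni, Berman and Censor [1], studied the iteration

$$x^{k+1}=x^k+\sum_{i=1}^m\lambda_{ik}\alpha_{ik}\,(P_{H_{ik}}x^k-x^k),\tag{1.1}$$

in which $P_{H_{ik}}$ is the orthogonal projection onto a hyperplane separating $x^k$ from $C_i$. Their Theorem 1 gives convergence to a point of $C$ under four hypotheses. Positive weights $\lambda_{ik}$ stay above a threshold. Each set receives positive weight infinitely often. The relaxations $\alpha_{ik}$ eventually lie in a compact subset of $(0,2)$. Finally, the *quality*

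$$\beta_{ik}=d(x^k,H_{ik})/d(x^k,C_i)\tag{1.2}$$

has a positive lower limit for each $i$.

The hypotheses on weights and relaxations can be weakened considerably. For exact projections, Aharoni and Censor [2] need only $\sum_k\lambda_{ik}=\infty$ in place of the first two. Censor, Reem and Zaknoon [6] extend this to continuous cutters, with certain perturbations. Bauschke and Borwein [4] and Szwarc [13] admit relaxations approaching 0 or 2, subject to divergent series conditions. Combettes [8] treats very general cuts in Hilbert space.

The hypothesis on quality has been more persistent. It reappears in these works as continuity, or as a condition of "focusing" type, whose role is to ensure that cuts become short only near the set concerned.

Vanishing accuracy parameters do occur in a neighbouring subject. Following Temlyakov's weak greedy algorithms [14], Borodin and Kopecká [5] project exactly onto a set whose distance from $x^k$ is at least $t_k$ times the largest such distance. They show that $\sum_k t_k^2=\infty$ is necessary and sufficient for a weak cluster point in the intersection, for all families of sets. In their method the choice of set is tied to the largest violation. In (1.1) the control is free and each set has its own qualities, and the interplay between the two turns out to be decisive.

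We keep only the requirement that $\sum_i\lambda_{ik}\alpha_{ik}$ stay away from 2. We suppose that $\beta_{ik}\ge\gamma_{ik}$ for large $k$, where the numbers $\gamma_{ik}\in[0,1]$ are arbitrary. We then characterize the arrays $(\lambda_{ik},\alpha_{ik},\gamma_{ik})$ for which (1.1) solves every consistent problem, in every dimension. The theorem of [9] and the convergence result of [2] quoted above are instances with constant $\gamma_{ik}$. Among the consequences are the following.

- Suppose $\sum_k\lambda_{ik}\alpha_{ik}\gamma_{ik}^2=\infty$ for every $i$. Then, whatever the control, the quality may tend to zero for *one* set, provided it stays away from zero for the others. For two sets this is false.
- Under almost cyclic control, with positive weights and relaxations bounded below and with nonincreasing $\gamma_{ik}$, the exact condition is $\sum_k\min_i\gamma_{ik}^2=\infty$.
- If $m\ge2$ and round $\nu$ makes $N_\nu$ successive unrelaxed cuts of guaranteed quality $g_\nu$ for each set in turn, the exact condition is $\sum_\nu\min\{g_\nu,N_\nu g_\nu^2\}=\infty$.

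Section 2 fixes the algorithm and the criterion. Sufficiency is proved in Section 3 and necessity in Section 4. Section 5 works out particular controls, and Section 6 comments on the scope of the results.

## 2. The algorithm.

Write $d_i(x)=d(x,C_i)$. If $x^k\notin C_i$, choose a hyperplane $H_{ik}$ such that $C_i$ and $x^k$ lie in opposite closed halfspaces, and put $v_{ik}=P_{H_{ik}}x^k-x^k$. The hyperplane may pass through $x^k$. If $x^k\in C_i$, put $v_{ik}=0$. The vectors obtainable in this way are precisely those satisfying

$$\langle v_{ik},c-x^k\rangle\ge\|v_{ik}\|^2\quad\text{for all }c\in C_i.\tag{2.1}$$

In particular $\|v_{ik}\|\le d_i(x^k)$.

Take weights $\lambda_{ik}\ge0$ with $\sum_i\lambda_{ik}=1$, and relaxations $\alpha_{ik}\in[0,2]$. Only their products matter, and the *algorithm* reads

$$x^{k+1}=x^k+\sum_{i=1}^m w_{ik}v_{ik},\qquad w_{ik}:=\lambda_{ik}\alpha_{ik},\quad x^0\text{ arbitrary}.\tag{2.2}$$

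ASSUMPTION (On relaxation). For some $\varepsilon>0$,

$$\sum_{i=1}^m w_{ik}\le2-\varepsilon\quad\text{for all }k.\tag{2.3}$$

This is in force throughout the paper. If $\limsup_k\alpha_{ik}<2$ for each $i$, it holds once finitely many stages are discarded.

ASSUMPTION (On approximation). Numbers $\gamma_{ik}\in[0,1]$ are given, and for all large $k$,

$$\|v_{ik}\|\ge\gamma_{ik}\,d_i(x^k)\quad\text{whenever }w_{ik}>0.\tag{2.4}$$

A sequence satisfying (2.1), (2.2) and (2.4) will be called a *run*.

For integers $k<l$, let $[k,l)$ denote the stages $k,\dots,l-1$, and set

$$W_i[k,l)=\sum_{h\in[k,l)}w_{ih},\qquad Q_i[k,l)=\sum_{h\in[k,l)}w_{ih}\gamma_{ih}^2 .$$

With $1/0=\infty$, define the *exit price* $E_i$ and the *toll* $T$ by

$$E_i(k)=\inf_{l>k}\Big\{Q_i[k,l)+\frac1{W_i[k,l)}\Big\},\qquad T(k,l)=\min_{1\le i\le m}\big\{Q_i[k,l)+E_i(l)\big\}.\tag{2.5}$$

These quantities depend on the parameters only, and not on the sets.

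The names have the following motivation. The squared distance from the iterate to a solution is a finite budget. While constraint $i$ is clearly violated, that budget is spent at a rate of order at least $w_{ik}\gamma_{ik}^2$. To move elsewhere the iterate needs cuts for violated constraints. Cuts of depth $\beta$ and total weight $W$ move it at most $W\beta$ and cost about $W\beta^2$, so a move of unit length costs at least about $1/W$.

ASSUMPTION (On tolls). We have

$$\sum_{k=0}^\infty w_{ik}\gamma_{ik}^2=\infty\quad\text{for }i=1,\dots,m,\tag{2.6}$$

$$\sum_{r=0}^\infty T(k_r,k_{r+1})=\infty\quad\text{for all integers }0\le k_0<k_1<k_2<\cdots.\tag{2.7}$$

We refer to (2.6–7) as the *criterion*. It is unaffected when all $\gamma_{ik}$ are multiplied by a positive constant. If $\gamma_{ik}\ge\gamma>0$ for large $k$, then

$$E_i(k)\ge\inf_{W>0}\,(\gamma^2W+1/W)=2\gamma\quad\text{for large }k.\tag{2.8}$$

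When this is so for every $i$, the criterion therefore reduces to $\sum_kw_{ik}=\infty$ for all $i$. That is the case under the hypotheses of [9, Theorem 1].

## 3. Convergence.

In this section $C\neq\emptyset$.

THEOREM 1. (*Global convergence*). *Under the assumptions on relaxation, approximation and tolls, every sequence generated by* (2.2) *converges to a point solving* (CF).

Two lemmas prepare the proof. Put

$$D_k=\sum_{i=1}^m w_{ik}\|v_{ik}\|^2.$$

The first lemma says that only the constraints violated at a point can push the iterate away from that point. This idea underlies the proofs in [2] and [9], and for $S=\emptyset$ the estimate is standard [4].

LEMMA 1. *Let $S\subset\{1,\dots,m\}$, and let $y\in C_i$ for all $i\notin S$. Then*

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-\varepsilon D_k+2\sum_{i\in S}w_{ik}\|v_{ik}\|\big(\|v_{ik}\|+\|x^k-y\|\big).\tag{3.1}$$

PROOF. By the Cauchy–Schwarz inequality and (2.3),

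$$\|x^{k+1}-x^k\|^2\le(2-\varepsilon)D_k.\tag{3.2}$$

For $i\notin S$, (2.1) gives $\langle v_{ik},x^k-y\rangle\le-\|v_{ik}\|^2$. Hence

$$\langle x^{k+1}-x^k,x^k-y\rangle\le-D_k+\sum_{i\in S}w_{ik}\|v_{ik}\|\big(\|v_{ik}\|+\|x^k-y\|\big).$$

Insert both estimates in the expansion of $\|(x^k-y)+(x^{k+1}-x^k)\|^2$. ∎

For a nonempty index set $J$, let $C_J=\bigcap_{j\in J}C_j$. By compactness, for each such $J$, each bounded $X\subset\mathbb R^n$ and each $\rho>0$ there is a $\delta>0$ such that

$$x\in X,\quad\max_{j\in J}d_j(x)\le\delta\quad\Longrightarrow\quad d(x,C_J)\le\rho.\tag{3.3}$$

Call a triple $(Y,S,\rho)$ a *station* if $Y$ is a nonempty bounded set, $S$ is a nonempty index set, $\rho>0$, and every $y\in Y$ satisfies

$$y\in C_i\ \text{ for }i\notin S,\qquad d_i(y)\ge4\rho\ \text{ for }i\in S.$$

LEMMA 2. *Let $X$ be bounded, with $\inf_{x\in X}d(x,C)>0$. There is a finite list of stations such that each $x\in X$ satisfies $d(x,Y)\le\rho$ for some station $(Y,S,\rho)$ on the list.*

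PROOF. By (3.3) there is a $\delta_m>0$ with $\max_id_i(x)>\delta_m$ on $X$. For $t=m-1,\dots,0$ in turn, put $\rho_t=\delta_{t+1}/5$, and choose $\delta_t\in(0,\delta_{t+1})$ so that (3.3) holds with $\delta_t,\rho_t$ for every $J$.

Let $x\in X$. At most $m-1$ of the numbers $d_i(x)$ lie in $(\delta_0,\delta_m]$, so some interval $(\delta_t,\delta_{t+1}]$ contains none of them. The set $S=\{i:d_i(x)>\delta_{t+1}\}$ is nonempty. Let $J$ be its complement, and let $y$ be the projection of $x$ onto $C_J$, with $y=x$ if $J=\emptyset$. Then $\|x-y\|\le\rho_t$, and therefore $d_i(y)\ge4\rho_t$ for $i\in S$.

Collect into one set $Y$ all points $y$ that arise from the same pair $(S,t)$. The finitely many triples $(Y,S,\rho_t)$ form the required list. ∎

PROOF OF THEOREM 1. Apply Lemma 1 with $S=\emptyset$. It shows that $\|x^k-c\|$ is nonincreasing for every $c\in C$, and that

$$\sum_kD_k<\infty.\tag{3.4}$$

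Thus the run is bounded, and by (3.2) its steps tend to zero. Also $\|x^l-x^k\|\le2d(x^k,C)$ for $l\ge k$. So if $\inf_kd(x^k,C)=0$, the run is a Cauchy sequence with limit in $C$.

Suppose instead that this infimum is positive, and apply Lemma 2 to the set of iterates. Let $M$ be the number of stations and $\rho$ the least of their radii. Let $R$ bound all $\|v_{ik}\|$ and all distances between an iterate and a point of a station. Choose $k_0$ such that, from stage $k_0$ on, (2.4) holds and no step is longer than $\rho$. We shall construct $k_0<k_1<\cdots$ violating (2.7).

Given $k_r$, select a station $(Y_r,S_r,\rho_r)$ from the list such that the function $\varphi_r(k):=d(x^k,Y_r)$ satisfies $\varphi_r(k_r)\le\rho_r$. Whenever $\varphi_r(k)\le3\rho_r$ and $i\in S_r$, we have $d_i(x^k)\ge\rho$. For such $k\ge k_0$, (2.4) gives

$$\rho^2\,w_{ik}\gamma_{ik}^2\le D_k\quad\text{for }i\in S_r.\tag{3.5}$$

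By (2.6) and (3.4), this cannot hold at all stages $k\ge k_r$. So there is a first stage $l_r>k_r$ with $\varphi_r(l_r)>3\rho_r$. Let $k_{r+1}$ be the last stage before $l_r$ at which $\varphi_r\le2\rho_r$. Since $\varphi_r(k_r+1)\le2\rho_r$, we have $k_r<k_{r+1}<l_r$.

For $k\in[k_{r+1},l_r)$ we have $\varphi_r(k+1)>2\rho_r$, and hence $\varphi_r(k)>\rho_r$. Consequently, if the same station is selected again at some $k_s$ with $s>r$, then $k_s\ge l_r$. Each stage thus belongs to at most $M$ of the intervals $[k_r,l_r)$, and

$$\sum_r\Delta_r<\infty,\qquad\text{where }\ \Delta_r:=\sum_{k\in[k_r,l_r)}D_k.\tag{3.6}$$

Next, take the infimum over $y\in Y_r$ in (3.1) to get

$$\varphi_r(k+1)^2\le\varphi_r(k)^2+4R\sum_{i\in S_r}w_{ik}\|v_{ik}\|.$$

Between the stages $k_{r+1}$ and $l_r$, the value of $\varphi_r^2$ grows by more than $5\rho^2$. Hence some $i\in S_r$ satisfies

$$\frac{\rho^2}{mR}\le\sum_{k\in[k_{r+1},l_r)}w_{ik}\|v_{ik}\|\le\big(W_i[k_{r+1},l_r)\,\Delta_r\big)^{1/2}.$$

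For the same $i$, (3.5) gives $\rho^2Q_i[k_r,l_r)\le\Delta_r$. Therefore

$$T(k_r,k_{r+1})\le Q_i[k_r,l_r)+\frac1{W_i[k_{r+1},l_r)}\le\Big(\frac1{\rho^2}+\frac{m^2R^2}{\rho^4}\Big)\Delta_r .$$

Together with (3.6), this contradicts (2.7). ∎

REMARK 1. The proof concerns a single run, so all parameters may be chosen adaptively. Moreover, (2.4) entered only through (3.5). It is therefore enough that for each $\rho>0$ there be a $\kappa>0$ such that, for large $k$, the conditions $w_{ik}>0$ and $d_i(x^k)\ge\rho$ imply $\|v_{ik}\|\ge\kappa\gamma_{ik}$. With $\gamma_{ik}=1$ this covers unperturbed continuous cutters, as in [6].

REMARK 2. Finite dimension was used only for (3.3). Theorem 1 thus holds in Hilbert space, with convergence in norm, for every family satisfying (3.3). This property is the innate bounded regularity of Bauschke [3].

## 4. A test problem.

Consider the facets of the nonnegative orthant in $\mathbb R^m$, placed in a space with one more dimension:

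$$F_i=\{z\in\mathbb R^m_+:z_i=0\},\qquad C_i=F_i\times\{0\}\subset\mathbb R^{m+1}.\tag{4.1}$$

The only common point of these $C_i$ is the origin.

THEOREM 2. (*Necessity*). *Let the parameters satisfy* (2.3) *and violate* (2.6) *or* (2.7). *Then problem* (4.1) *has a run with $\|x^k\|\ge1/2$ for all $k$.*

Hence, under (2.3), the following three statements are equivalent:

- the criterion holds;
- every run on every consistent problem with $m$ sets converges to a solution;
- every run on (4.1) converges to the origin.

We first build an approximate orbit on the unit sphere. Carrying a point along a sphere by many short projections, with little loss of norm, is a device familiar from counterexamples in Hilbert space [10], [12]. Here several such rotations must proceed at once, each at the pace permitted by its own weights. The unit coordinate vectors of $\mathbb R^m$ are denoted by $e_i$.

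LEMMA 3. *If the criterion fails, there are unit vectors $\xi^k\in\mathbb R^m_+$ and closed convex sets $G_{ik}\supset F_i$, defined for all large $k$, such that*

$$\sum_k\Big\|\xi^{k+1}-\xi^k-\frac12\sum_iw_{ik}(P_{G_{ik}}\xi^k-\xi^k)\Big\|<\infty,\tag{4.2}$$

$$\sum_k\sum_iw_{ik}\gamma_{ik}^2\,\xi_i^k<\infty.\tag{4.3}$$

PROOF. If (2.6) fails for the index $j$, take $\xi^k=e_j$ and all $G_{ik}=\mathbb R^m$. So assume that (2.6) holds and (2.7) fails. Then there are stages $k_0<k_1<\cdots$, stages $l_r>k_{r+1}$ and indices $i_r$ such that

$$\sum_r\Big(q_r+\frac1{p_r}\Big)<\infty,\qquad q_r:=Q_{i_r}[k_r,l_r),\quad p_r:=W_{i_r}[k_{r+1},l_r).\tag{4.4}$$

We call $(i_r;k_r,k_{r+1},l_r)$ the $r$-th *item*, and say that it is *live* at the stages in $[k_r,l_r)$.

*Step 1. We may assume that items live at the same stage have distinct indices.*

Start at item $r=0$. If some $s>r$ has $i_s=i_r$ and $k_s<l_r$, pass from $r$ to $s$, and repeat. Were this to continue for ever, the intervals $[k_r,l_r)$ encountered would cover all stages from $k_0$ on. Then (4.4) would contradict (2.6) for the index $i_0$. So the process stops at some item $s$.

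Replace the items $0,\dots,s$ by the single item $(i_0;k_0,k_{s+1},l_s)$. Its $q$-value is at most $q_0+\dots+q_s$, and its $p$-value is $p_s$. No later item with index $i_0$ begins before $l_s$. Now treat the items from $s+1$ on in the same way, and so forth. After renumbering, (4.4) still holds and the claim is met.

*Step 2. The angles.*

Put $\omega_r=\pi/p_r$, so that $\sum_r\omega_r<\infty$. Let $\theta_r^k=0$ for $k\le k_{r+1}$. For $k\ge k_{r+1}$, say that item $r$ *turns* at stage $k$ if $\theta_r^k+\omega_r\le\pi/2$, and define

$$\theta_r^{k+1}=\begin{cases}\theta_r^k+\frac12w_{i_rk}\,\omega_r&\text{if item }r\text{ turns at stage }k,\\[2pt] \pi/2&\text{otherwise.}\end{cases}$$

The angles are nondecreasing in $k$ and stay in $[0,\pi/2]$. Since $\frac12p_r\omega_r=\pi/2$, we have $\theta_r^k=\pi/2$ for $k\ge l_r$. So item $r$ turns only at stages in $[k_{r+1},l_r)$.

Write $\theta_r^{k+1}-\theta_r^k=\tau_r^k+\sigma_r^k$, where $\tau_r^k$ is the increment at a turning stage and $\sigma_r^k$ is the increment at any other stage. At most one $\sigma_r^k$ is nonzero for each $r$, and

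$$0\le\tau_r^k\le\omega_r,\qquad\sum_k\tau_r^k\le\pi/2,\qquad\sum_k\sigma_r^k\le\omega_r.\tag{4.5}$$

*Step 3. The path.*

For $k\ge k_0$ define

$$\xi^k=\sum_{r\ge0}\Big(\prod_{s<r}\sin\theta_s^k\Big)\cos\theta_r^k\;e_{i_r}.$$

Fix $k$, and let $N$ be such that $k\in[k_N,k_{N+1})$. At both stages $k$ and $k+1$, the angles of the items $r\ge N$ are zero, so the sum ends with $r=N$. At both stages, each item $r<N$ that is not live at $k$ has angle $\pi/2$ and drops out of the formula.

The items remaining are those live at $k$, the last being $N$. By Step 1 their vectors $e_{i_r}$ are orthonormal. Thus $\xi^k$ and $\xi^{k+1}$ are values of one and the same spherical coordinate map $\Phi$, whose arguments are the angles of the live items $r<N$. In particular, $\xi^k$ is a nonnegative unit vector, and $\xi^k_i=0$ unless $i$ is the index of a live item. The sum in (4.3) is therefore at most $\sum_rq_r$.

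The map $\Phi$ has norm one at all real arguments. Differentiation with respect to an angle shifts that angle by $\pi/2$ and deletes some coordinates. Hence all first and second partial derivatives of $\Phi$ have norm at most one. At most $m$ items are live, so Taylor's formula and (4.5) give

$$\Big\|\xi^{k+1}-\xi^k-\sum_r\tau_r^k\,\partial_r\Phi\Big\|\le\sum_r\sigma_r^k+\frac12\Big(\sum_r\tau_r^k\Big)^2\le\sum_r\Big(\sigma_r^k+\frac m2\,\omega_r\tau_r^k\Big),\tag{4.6}$$

where the derivatives are taken at the angles of stage $k$.

*Step 4. The halfspaces.*

Let item $r$ turn at stage $k$, and write $i=i_r$, $\theta=\theta_r^k$, $\omega=\omega_r$. We can decompose

$$\xi^k=y+\Pi\,(\cos\theta\;e_i+\sin\theta\;b),\qquad\Pi=\prod_{s<r}\sin\theta_s^k\in[0,1].$$

Here $y$ is a combination of the vectors of the earlier live items, and $b$ is a nonnegative unit vector built from those of the later live items. So $y,e_i,b$ are mutually orthogonal. With $a(\phi):=-\sin\phi\;e_i+\cos\phi\;b$ we have $\partial_r\Phi=\Pi\,a(\theta)$. Define

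$$G_{ik}=\{z:\langle a(\theta+\omega),z\rangle\ge0\}.$$

Since $\theta+\omega\le\pi/2$, all coordinates of $a(\theta+\omega)$ other than the $i$-th are nonnegative. Hence $F_i\subset G_{ik}$. Furthermore $\langle a(\theta+\omega),\xi^k\rangle=-\Pi\sin\omega$, so

$$P_{G_{ik}}\xi^k-\xi^k=\Pi\sin\omega\;a(\theta+\omega).$$

This vector differs from $\omega\,\partial_r\Phi$ by at most $(\omega-\sin\omega)+\omega^2\le2\omega^2$. Consequently,

$$\big\|\tfrac12w_{ik}(P_{G_{ik}}\xi^k-\xi^k)-\tau_r^k\,\partial_r\Phi\big\|\le2\,\omega_r\tau_r^k.\tag{4.7}$$

For every index $i$ that belongs to no item turning at stage $k$, take $G_{ik}=\mathbb R^m$.

By (4.5–7), the sum in (4.2) is at most

$$\sum_r\sum_k\Big(\sigma_r^k+\Big(2+\frac m2\Big)\omega_r\tau_r^k\Big)\le\Big(1+\Big(2+\frac m2\Big)\frac\pi2\Big)\sum_r\omega_r<\infty.\qquad∎$$

PROOF OF THEOREM 2. We replace the approximate orbit by an exact one, and then use the extra coordinate to give every cut the required depth.

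For $z\in\mathbb R^m$ and large $k$, set

$$u_{ik}(z)=\begin{cases}\frac12(P_{G_{ik}}z-z)+4\gamma_{ik}^2(P_{F_i}z-z)&\text{if }\gamma_{ik}\le1/4,\\[2pt] P_{F_i}z-z&\text{otherwise,}\end{cases}$$

and let $A_kz=z+\sum_iw_{ik}u_{ik}(z)$. The map $z\mapsto z+2u_{ik}(z)$ is a convex combination of the identity and of reflections in convex sets, so it is nonexpansive. Since $\sum_iw_{ik}\le2$, the map $A_k$ is nonexpansive too.

We have $\|P_{G_{ik}}\xi^k-\xi^k\|\le d(\xi^k,F_i)=\xi_i^k$. Thus, in both cases of the definition,

$$\big\|u_{ik}(\xi^k)-\tfrac12(P_{G_{ik}}\xi^k-\xi^k)\big\|\le24\,\gamma_{ik}^2\,\xi_i^k.$$

By Lemma 3 we may therefore choose $K$ such that $\sum_{k\ge K}\|\xi^{k+1}-A_k\xi^k\|\le1/2$. Put $z^K=\xi^K$ and $z^{k+1}=A_kz^k$. Nonexpansiveness gives $\|z^k-\xi^k\|\le1/2$, whence

$$\|z^k\|\ge1/2\quad\text{for all }k\ge K.\tag{4.8}$$

Now let $x^k=(z^k,t_k)$ and $v_{ik}=(u_{ik}(z^k),s_{ik})$, where $t_K=0$ and $t_{k+1}=t_k+\sum_iw_{ik}s_{ik}$. Then (2.2) holds. It remains to choose the numbers $s_{ik}$ so that (2.1) and (2.4) hold.

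If $\gamma_{ik}>1/4$, take $s_{ik}=-t_k$. Then $x^k+v_{ik}$ is the exact projection of $x^k$ onto $C_i$, and both conditions hold.

If $\gamma_{ik}\le1/4$, drop the indices $i,k$, put $d=d(z,F)$, and choose $s$ with

$$|s|=\max\{|t|,\sqrt2\,\gamma d\},\qquad st\le0.$$

Then $\|v\|^2\ge s^2\ge\frac12(t^2+2\gamma^2d^2)\ge\gamma^2(t^2+d^2)$, which is (2.4). To verify (2.1), let $f\in F$ and $c=(f,0)$. Since $F\subset G$,

$$\langle u,f-z\rangle\ge\tfrac12d(z,G)^2+4\gamma^2d^2,\qquad\|u\|^2\le\tfrac12d(z,G)^2+32\gamma^4d^2.$$

As $\gamma\le1/4$, it follows that

$$\langle v,c-x\rangle-\|v\|^2=\langle u,f-z\rangle-\|u\|^2+|s|(|t|-|s|)\ge2\gamma^2d^2+|s|(|t|-|s|).$$

The last term is zero if $|s|=|t|$. Otherwise it is at least $-s^2=-2\gamma^2d^2$. This proves (2.1).

Finally, for $k<K$ take $x^k=x^K$ and $v_{ik}=0$, which is permitted because (2.4) concerns large $k$ only. We have obtained a run, and (4.8) gives the conclusion. ∎

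## 5. Some particular controls.

We now evaluate the criterion in three situations. The first result does not depend on the order in which the sets are treated. A scheme is called *sequential* if each stage gives all the weight to one set, and its control is *repetitive* if each set is visited infinitely often.

COROLLARY 1. (i) *Suppose that* (2.6) *holds, and that $\liminf_kE_i(k)>0$ for all indices $i$ with at most one exception. Then the criterion holds. In particular, given* (2.6), *it suffices that $\liminf_k\gamma_{ik}>0$ for all $i$ but one.*

(ii) *In a sequential scheme, prescribe the relaxation and the guaranteed quality for the $\nu$-th visit to each set. Then the criterion holds for every repetitive control if and only if the hypotheses in the first sentence of* (i) *hold.*

PROOF. (i) Suppose the series in (2.7) converges, and let $i_r$ attain the minimum in $T(k_r,k_{r+1})$. Then $E_{i_r}(k_{r+1})\to0$. So there is an exceptional index $j$, and $i_r=j$ for all large $r$. Hence $\sum_rQ_j[k_r,k_{r+1})<\infty$, contrary to (2.6). The last assertion follows from (2.8).

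(ii) Neither (2.6) nor $\liminf_kE_i(k)$ depends on which repetitive control is used. It remains to construct a control violating (2.7) when two sets, say $C_1$ and $C_2$, have $\liminf_kE_i(k)=0$.

Each of them has arbitrarily late finite strings of successive visits on which $Q+1/W$ is as small as we please. Choose such strings $\Sigma_r$ with $Q+1/W\le2^{-r}$. Let $\Sigma_r$ belong to $C_1$ for even $r$ and to $C_2$ for odd $r$, and let $\Sigma_{r+2}$ come after $\Sigma_r$.

First make the visits that precede $\Sigma_0$ and $\Sigma_1$. Then, in round $r=0,1,\dots$, perform $\Sigma_r$, next the visits to the same set that lie between $\Sigma_r$ and $\Sigma_{r+2}$, and finally one visit to each of $C_3,\dots,C_m$. Let $k_r$ be the first stage of round $r$. The set to which $\Sigma_{r+1}$ belongs is not visited in round $r$, and $\Sigma_{r+1}$ opens round $r+1$. Hence $T(k_r,k_{r+1})\le2^{-r-1}$. ∎

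If $\gamma_{ik}\to0$ and $\sum_kw_{ik}=\infty$, then $E_i(k)\to0$. So when the guaranteed qualities of two sets tend to zero, however slowly, some repetitive control defeats the method. For regular controls the picture is more favourable.

COROLLARY 2. *Suppose there are an integer $p$ and a number $w>0$ with $W_i[k,k+p)\ge w$ for all $i,k$. Suppose also that each $\gamma_{ik}$ is nonincreasing in $k$. Then the criterion holds if and only if*

$$\sum_k\min_i\gamma_{ik}^2=\infty.$$

PROOF. Put $g_k=\min_i\gamma_{ik}$, and let $k<l<h$. If $h<l+p$, then $1/W_i[l,h)\ge1/(2p)$. Otherwise

$$p\,Q_i[k,h)\ge\sum_{s\in[k,l)}Q_i[s,s+p)\ge w\sum_{s\in[k,l)}g_{s+p}^2.$$

Therefore

$$T(k,l)\ge\min\Big\{\frac1{2p},\ \frac wp\sum_{s\in[k,l)}g_{s+p}^2\Big\}.$$

These estimates show that $\sum_kg_k^2=\infty$ implies (2.6) and (2.7).

Conversely, let $\sum_kg_k^2<\infty$. We may assume (2.6), so that all $g_k$ are positive. Put $k_0=0$, and let $k_{r+1}$ be the first stage $k$ with $g_k\le g_{k_r}/2$. Write $g=g_{k_r}$, so that $g\le2^{-r}$, and choose $i$ with $\gamma_{ik_r}=g$. Then

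$$Q_i[k_r,k_{r+1})\le2g^2(k_{r+1}-k_r)\le8\sum_{k\in[k_r,k_{r+1})}g_k^2.$$

Taking the first $h$ with $W_i[k_{r+1},h)\ge1/g$, we also find

$$E_i(k_{r+1})\le g^2(1/g+2)+g\le4g.$$

So the series in (2.7) converges. ∎

COROLLARY 3. *Let $m\ge2$. Suppose that round $\nu=0,1,\dots$ takes $C_1,\dots,C_m$ in turn, each for $N_\nu\ge1$ consecutive stages, with weight $1$, relaxation $1$ and guaranteed quality $g_\nu\in(0,1]$. Then the criterion holds if and only if*

$$\sum_\nu\mu_\nu=\infty,\qquad\text{where }\ \mu_\nu:=\min\{g_\nu,\,N_\nu g_\nu^2\}.$$

PROOF. Fix $i$ and $k<l<h$, and consider the rounds that begin in $[k,l)$. Each of them that is contained in $[k,h)$ contributes $N_\nu g_\nu^2\ge\mu_\nu$ to $Q_i[k,h)$. Only the last can fail to be contained in $[k,h)$. In that case it contains $[l,h)$, and so

$$Q_i[l,h)+1/W_i[l,h)\ge2g_\nu\ge\mu_\nu.$$

Thus $T(k,l)$ is at least the sum of $\mu_\nu$ over the rounds beginning in $[k,l)$. Hence $\sum_\nu\mu_\nu=\infty$ implies (2.7), and it plainly implies (2.6).

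Conversely, let $\sum_\nu\mu_\nu<\infty$, and assume (2.6). Call round $\nu$ *long* if $N_\nu g_\nu>1$. By (2.6) there are infinitely many long rounds. At the stage where a long round begins work on $C_i$, the next $\lceil1/g_\nu\rceil\le N_\nu$ stages show that $E_i\le3g_\nu=3\mu_\nu$.

Let the $k_r$ be the stages at which the long rounds begin work on $C_1$ and on $C_2$. Between the two such stages of one long round $\nu$, the choice $i=2$ gives a toll of at most $3\mu_\nu$. From the second of them to the start of the next long round $\nu'$, the choice $i=1$ gives a toll of at most $3\mu_{\nu'}+\sum_{\nu<j<\nu'}\mu_j$. The sum of all tolls is at most $6\sum_\nu\mu_\nu$. ∎

For instance, quality $g_\nu=1/(\nu+1)$ is too poor for the cyclic method, but it suffices if each set is retained for $\nu+1$ stages in round $\nu$.

These results apply to the interior point algorithm of [1] and [9, Section 4]. There each $C_i$ has a known interior point $c^i$, and the hyperplane passes through a point found by a line search on $[c^i,x^k]$ with accuracy parameter $\delta_{ik}$. The estimate in the proof of the theorem in [9, Section 4] gives

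$$\beta_{ik}\ge\delta_{ik}\,d(c^i,\operatorname{bd}C_i)/\|c^i-x^k\|.$$

The iterates are bounded by Lemma 1, so $\beta_{ik}\ge\kappa\delta_{ik}$ for some $\kappa>0$. Hence, for a consistent problem and under (2.3), that algorithm converges to a solution whenever the criterion holds with $\gamma_{ik}=\delta_{ik}$. The condition $\liminf_k\delta_{ik}>0$ imposed in [9] is not needed.

## 6. Concluding remarks.

The criterion is exact as a guarantee for all consistent problems with $m$ sets. A particular problem may demand less. Suppose, for example, that $C$ contains a ball with centre $c$ and radius $\rho>0$. Then (2.1) improves to

$$\langle v_{ik},c-x^k\rangle\ge\|v_{ik}\|^2+\rho\|v_{ik}\|,$$

and the usual summation gives $\sum_k\sum_iw_{ik}\|v_{ik}\|<\infty$. Every run then converges, and its limit lies in $C$ as soon as $\sum_kw_{ik}\gamma_{ik}=\infty$ for all $i$.

The test problem (4.1) shows that polyhedrality alone gives no such relief. It requires dimension $m+1$, however, and we have not determined the exact condition for a fixed dimension $n\le m$.

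Finally, assumption (2.3) has been kept throughout, and the steps have been taken without error. The results of [4] and [13] on averaged relaxations approaching 2, and those of [6] on perturbations, are therefore not contained in ours. An exact criterion that admits both shallow cuts and near reflections remains to be found.

## REFERENCES

1. R. Aharoni, A. Berman and Y. Censor, *An interior points algorithm for the convex feasibility problem*, Adv. in Appl. Math. 4, 479–489 (1983).
2. R. Aharoni and Y. Censor, *Block-iterative projection methods for parallel computation of solutions to convex feasibility problems*, Linear Algebra Appl. 120, 165–175 (1989).
3. H. H. Bauschke, *A norm convergence result on random products of relaxed projections in Hilbert space*, Trans. Amer. Math. Soc. 347, 1365–1373 (1995).
4. H. H. Bauschke and J. M. Borwein, *On projection algorithms for solving convex feasibility problems*, SIAM Rev. 38, 367–426 (1996).
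5. P. A. Borodin and E. Kopecká, *Convergence of remote projections onto convex sets*, arXiv:2312.17574.
6. Y. Censor, D. Reem and M. Zaknoon, *A generalized block-iterative projection method for the common fixed point problem induced by cutters*, arXiv:2204.09770 (2022).
7. G. Cimmino, *Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari*, La Ricerca Scientifica XVI, 1, 326–333 (1938).
8. P. L. Combettes, *Quasi-Fejérian analysis of some optimization algorithms*, in Inherently Parallel Algorithms in Feasibility and Optimization and their Applications, Elsevier, Amsterdam, 115–152 (2001).
9. S. D. Flåm and J. Zowe, *Relaxed outer projections, weighted averages and convex feasibility*, BIT 30, 289–300 (1990).
10. H. S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal. 57, 35–61 (2004).
11. S. Kaczmarz, *Angenäherte Auflösung von Systemen linearer Gleichungen*, Bull. Acad. Polon. Sci. Lett. A 35, 355–357 (1937).
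12. E. Kopecká and A. Paszkiewicz, *Strange products of projections*, Israel J. Math. 219, 271–286 (2017).
13. R. Szwarc, *Convergence of weighted averages of relaxed projections*, arXiv:0709.2245 (2007).
14. V. N. Temlyakov, *Weak greedy algorithms*, Adv. Comput. Math. 12, 213–227 (2000).
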